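# How to Use Advice from Experts Who Read in Different Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ experts, each of which predicts a binary sequence of length $\ell$ one bit at a time, in an order of its own that may depend on the bits it has seen. We ask whether their advice can be combined in the hold-one-out model, where each bit is predicted from all the others. We show that on every sequence the expected number of mistakes can be kept within $c_N\sqrt\ell+1$ of that of the best expert. The constant $c_N\le\sqrt{(\ln N)/2}$ is given in closed form and is the best possible for every $N$. For a fixed number of experts, the difference can also be made of the order of the square root of the best expert's loss. The upper bounds come from a new fact about interpolation: the least total degree of a polynomial basis for the functions on a subset of the Boolean cube is nearly additive under unions. We then apply the results to pattern recognition.

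Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

## 1. *Introduction*

The theory of prediction with expert advice takes for granted that everybody meets the data in the same order. When the data are daily observations, time imposes this order. When they are the pixels of an image, or the labels of a pool of examples, the choice of an order is part of an expert's skill.

Suppose that you must restore one illegible bit of a long binary text, and that you have two programs to help you. One reads the text from left to right and guesses each bit before looking at it. The other does the same from right to left. You would like to do nearly as well as the better program, on average over the position of the illegible bit. It is natural to score both programs on the legible bits and favor the winner. But you cannot compute the scores. Everything a program does after passing the illegible bit may depend on that bit, so the two ways of filling it in may have different winners.

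This is an instance of the *hold-one-out* model of Cesa-Bianchi et al. [1997, Section 5.4], who settle two extreme cases. If the experts are *static*, meaning that their predictions do not depend on the outcomes, then the optimal excess loss is exactly what it is on-line, and seeing the future is of no help. If the experts may use all the other outcomes freely, then two experts who bet on opposite parities force an excess loss of $\ell/2$. We ask what happens when each expert is an ordinary sequential predictor, but the experts read in different, possibly adaptive, orders.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and for $N\ge2$ let

$$z_N=\Phi^{-1}\!\left(1-\frac1N\right),\qquad c_N=\frac N2\,\varphi(z_N).$$

We show (Theorem 4.4.2) that for any $N$ such experts there is a hold-one-out strategy whose loss exceeds that of the best expert by at most

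$$c_N\sqrt\ell+1\;\le\;\sqrt{\frac{\ell\ln N}{2}}+1$$

on every sequence, and that for no $N$ can $c_N$ be lowered. Thus the future, which is useless against static experts, removes almost the whole cost of the experts' disagreement about order.

Predictors that choose their own order are known as *self-directed learners* [Goldman and Sloan 1994] and as *scandictors* [Merhav and Weissman 2003]. Under the log loss they are easily combined, since each defines a distribution on sequences and a mixture of distributions can be read in any order. For bounded losses, the closest earlier result is negative. Cohen et al. [2007, Theorem 2] give two scandictors for real-valued data against which every scandictor has linear excess loss. Recent hold-one-out bounds [Dughmi et al. 2025; Mathiasen et al. 2026; Gao and Qian 2026] concern static experts. Ordentlich [2020] combines two arbitrary denoisers, but relies on random channel noise. We know of no earlier $o(\ell)$ bound for our problem, even for the two programs above.

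Our proof replaces the experts by a quantity that refers to no order: the least total degree of a polynomial basis for the functions on a set of sequences. The main step is to show that this quantity is nearly additive under unions (Theorem 4.4.1). This is a statement about Hilbert functions of subsets of the cube, and it may have other uses.

Section 2 defines the game. Section 3 describes the optimal strategy and proves the lower bound. Section 4 proves the upper bounds, including bounds in terms of the loss of the best expert. Section 5 treats pattern recognition.

## 2. *An Overview of the Prediction Problem*

Let $\mathbf y=y_1,\ldots,y_\ell$ be the binary outcome sequence. A prediction $p\in[0,1]$ for $y_t$ has loss $|p-y_t|$.

A *scanning strategy* $B$ is a complete binary tree of depth $\ell$. Each internal node carries a position $t$ that does not occur above it, and a prediction for $y_t$. The strategy makes this prediction, uncovers $y_t$, and moves to the corresponding child. Its total loss is $L_B(\mathbf y)$. It is *binary* if all its predictions are 0 or 1, and it has a *fixed order* if the position depends only on the depth. For a set $\mathscr E=\{\mathscr E_1,\ldots,\mathscr E_N\}$ of scanning strategies, called *experts*, we write $L_i$ for the loss of $\mathscr E_i$, and $L_{\mathscr E}(\mathbf y)=\min_iL_i(\mathbf y)$.

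A *hold-one-out strategy* $A$ gives, for each $t$, a prediction $\hat y_t$ that is a function of the outcomes other than $y_t$. Its loss is $HL_A(\mathbf y)=\sum_t|\hat y_t-y_t|$. The game has three moves.

— The adversary chooses and reveals $N$ experts, so that the predictor can simulate them on any sequence.

— The predictor chooses a hold-one-out strategy $A$.

— The adversary chooses $\mathbf y$.

The predictor pays the *net loss* $HL_A(\mathbf y)-L_{\mathscr E}(\mathbf y)$. We denote the min/max value by $V^{(scan)}_{N,\ell}$, and we will prove that $V^{(scan)}_{N,\ell}/\sqrt\ell\to c_N$ for every $N\ge2$.

The number $2c_N$ is the mean of a standard normal variable $\gamma$ conditioned on $\gamma>z_N$. Jensen's inequality gives $e^{2\eta c_N}\le NEe^{\eta\gamma}=Ne^{\eta^2/2}$ for all $\eta>0$. Hence $z_N/2\le c_N\le\sqrt{(\ln N)/2}$, and the ratio of these two bounds tends to 1 as $N$ grows.

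For the usual on-line game with losses in $[0,1]$, which covers experts who share an order, the corresponding constant is known for $N\le5$ [Cover 1965; Abbasi-Yadkori et al. 2017; Bayraktar et al. 2020; Calder and Drenska 2026].

| $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| one order, on-line | 0.3989 | 0.5319 | 0.6267 | 0.6921 |
| different orders, hold-one-out | 0.3989 | 0.5454 | 0.6356 | 0.6999 |

So different orders cost nothing to leading order for two experts, and a small but positive amount for three, four, or five.

## 3. *An Optimal Hold-One-Out Strategy*

When $y_t$ is held out, the predictor knows that $\mathbf y$ is one of the two ends of an edge of the cube $\{0,1\}^\ell$. Its prediction divides one unit of loss between these ends. For $S\subseteq\{0,1\}^\ell$, let $e(S)$ be the number of edges with both ends in $S$. The following fractional form of a theorem of Hakimi [1965] is standard in work on one-inclusion graphs [Haussler et al. 1994].

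THEOREM 3.1. *Let $F$ be a real function on $\{0,1\}^\ell$. There is a hold-one-out strategy $A$ with $HL_A\le F$ everywhere if and only if $e(S)\le\sum_{\mathbf y\in S}F(\mathbf y)$ for every $S$.*

PROOF. Each edge inside $S$ contributes 1 to $\sum_{\mathbf y\in S}HL_A(\mathbf y)$, so the condition is necessary. Conversely, let $\mu$ be a distribution on the cube, and put $S_u=\{\mathbf y:\mu(\mathbf y)>u\}$. Then

$$\min_AE_\mu(HL_A-F)=\sum_{\text{edges }\{\mathbf y,\mathbf y'\}}\min\{\mu(\mathbf y),\mu(\mathbf y')\}-E_\mu F=\int_0^\infty\Big(e(S_u)-\sum_{\mathbf y\in S_u}F(\mathbf y)\Big)du\le0 .$$

The min/max theorem completes the proof. □

The optimal strategy, which we call **HM**, is shown in Figure 1. By Theorem 3.1, its worst-case net loss is

$$\max_{S\ne\emptyset}\ \frac1{|S|}\Big(e(S)-\sum_{\mathbf y\in S}L_{\mathscr E}(\mathbf y)\Big).\tag{1}$$

> **Algorithm HM**
>
> 1. Compute $L_{\mathscr E}(\mathbf y)$ for every $\mathbf y\in\{0,1\}^\ell$.
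> 2. By linear programming, divide the unit loss of each edge between its ends so as to minimize the largest net loss of a vertex. Break ties by a fixed rule.
> 3. Given all outcomes but $y_t$, predict the share of the corresponding edge that was assigned to the end with $y_t=0$.

FIG. 1. The strategy **HM**.

For static experts, the whole cube attains the maximum in (1). Scanning experts may differ only on a small part of the cube, so our upper bound must handle every $S$. For the lower bound, the whole cube will suffice.

3.1. CORRELATING THE EXPERTS. In the rest of Section 3, $\mathbf y$ is uniformly random. We regard $2y_t-1$ as a *sign* and a prediction $p$ as a *bet* $2p-1$. The *gain* $G_i=\ell-2L_i$ of expert $i$ is the sum of the products of its bets with the signs. By (1),

$$V^{(scan)}_{N,\ell}\ge\tfrac12E\max_iG_i.\tag{2}$$

A common order restricts the correlations among the gains. For instance, three bets of $\pm1$ on the same sign cannot cancel. We now show that different orders allow such cancellation.

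A *frame* is a list $w=(w_1,\ldots,w_N)$ of unit vectors in $\mathbb R^2$. Let $\boldsymbol\gamma$ be a standard normal vector in $\mathbb R^2$, and let $\xi^w\in\mathbb R^N$ have coordinates $\langle w_i,\boldsymbol\gamma\rangle$. Lipschitz constants refer to the maximum norm.

LEMMA 3.1.1. *Fix $N\ge2$ and $\epsilon>0$. For all sufficiently large $n$, there are $N$ fixed orders on $n$ positions with the following property. For each frame $w$, there are experts using these orders whose gain vector $G$ satisfies*

$$|Eu(G/\sqrt n)-Eu(\xi^w)|\le\epsilon$$

*for every 1-Lipschitz function $u:\mathbb R^N\to\mathbb R$.*

PROOF. Choose integers $k$ and $q\ge3$ so large that $\rho=(k/(k+1))^{N/2}$ satisfies $1-\rho+4/q\le\epsilon/4$. Given $w$, obtain $v_i\in\mathbb Z^2$ by moving each coordinate of $(q-2)w_i$ by at most 1 to a nonzero integer. Then $|v_i|<q$ and $|\rho v_i/q-w_i|\le\epsilon/4$. Only finitely many lists $(v_i)$ arise.

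Form $(k+1)^N$ blocks of $b=\lfloor n/(k+1)^N\rfloor$ positions, indexed by $\{0,\ldots,k\}^N$. Expert $i$ reads the blocks in nondecreasing order of their $i$th index, each from left to right, and then reads any leftover positions. For the analysis, extend every block by infinitely many fictitious independent signs.

Let $R=\lfloor b/q^2\rfloor$. For $1\le r\le2R$, let $a_{i,r}$ be the first coordinate of $v_i$ if $r$ is odd, and the second if $r$ is even. For each $p\in\{0,\ldots,k-1\}^N$ and each $i$, cut $2R$ consecutive runs from the start of block $p+\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. The $r$th run ends as soon as the sum of its signs reaches $\pm a_{i,r}$. Write this sum as $a_{i,r}\theta_{i,r}(p)$, with $\theta_{i,r}(p)=\pm1$. (A block is cut in different ways for different $i$.)

Throughout this run, expert $i$ bets

$$\prod_{j\ne i}\theta_{j,r}(p).$$

It can do so because the blocks $p+\mathbf e_j$ with $j\ne i$ have a smaller $i$th index, and so have already been read. It bets 0 if one of these factors is not determined by the real signs, and also at all positions outside its runs.

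Successive pairs of runs have independent, identically distributed lengths of mean $|v_i|^2\le q^2-1$. By the law of large numbers, with probability tending to 1, no run reaches a fictitious sign. In that event, expert $i$ gains $a_{i,r}\Theta_r(p)$ on the $r$th run of block $p+\mathbf e_i$, where

$$\Theta_r(p)=\prod_{j=1}^N\theta_{j,r}(p)$$

is the same for all experts.

The $\Theta_r(p)$ are independent uniform signs. To see this, expose the extended blocks in the order of expert 1. The signs $\theta_{1,1}(p),\ldots,\theta_{1,2R}(p)$ are uniform and independent given the blocks preceding $p+\mathbf e_1$. Those blocks determine the other factors of each $\Theta_r(p)$, as well as all the earlier products.

Thus, with probability tending to 1, $G_i=\langle v_i,\Sigma\rangle$ for all $i$, where the two coordinates of $\Sigma$ are independent sums of $k^NR$ uniform signs. Since $k^NR/n\to\rho^2/q^2$, the vector $G/\sqrt n$ converges in distribution to $(\langle\rho v_i/q,\boldsymbol\gamma\rangle)_i$. Each gain is a martingale with increments in $[-1,1]$, so $EG_i^2\le n$. The convergence therefore holds in the Kantorovich distance, that is, uniformly over 1-Lipschitz test functions. The limit is within expected distance $(\epsilon/4)E|\boldsymbol\gamma|\le\epsilon/2$ of $\xi^w$. As there are finitely many lists $(v_i)$, one threshold on $n$ serves for all frames. □

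3.2. AN ASYMPTOTIC LOWER BOUND. We use this construction repeatedly, choosing each frame in the light of the gains so far. For $x\in\mathbb R^N$, define

$$u_0(x)=\max_ix_i,\qquad u_m(x)=\max_wEu_{m-1}(x+\xi^w).$$

By induction, each $u_m$ is 1-Lipschitz, and the maximum over frames is attained.

LEMMA 3.2.1. $\liminf_{m\to\infty}u_m(0)/\sqrt m\ge2c_N$.

PROOF. See Appendix A. □

THEOREM 3.2.2. *For every $N\ge2$, $\liminf_{\ell\to\infty}V^{(scan)}_{N,\ell}/\sqrt\ell\ge c_N$. This holds even if the experts must have fixed orders.*

PROOF. Fix $M$ and $\epsilon$, and form $M$ segments of $n=\lfloor\ell/M\rfloor$ positions. All experts read the segments in the same order, using the orders of Lemma 3.1.1 inside each. They bet 0 on leftover positions.

At the start of a segment, each expert can compute the vector $\sqrt n\,x$ of all the gains so far. If $m$ segments remain, the experts use Lemma 3.1.1 with an agreed frame attaining $u_m(x)$. The conditional expectation of $u_{m-1}$ at the new value of $x$ is then at least $u_m(x)-\epsilon$. Hence $E\max_iG_i\ge\sqrt n\,(u_M(0)-M\epsilon)$. Apply (2), and let $\ell\to\infty$, then $\epsilon\to0$, then $M\to\infty$. □

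## 4. *Upper Bounds from Polynomial Interpolation*

We now bound (1) from above. We first find a set function that lies between the edge count and the total loss of every scanning strategy. We then show that it changes little when a set is divided among the experts.

4.1. THE TOTAL DEGREE OF A SET. For $S\subseteq\{0,1\}^\ell$ and real $d$, let $h_S(d)$ be the dimension of the space of functions on $S$ given by real polynomials of degree at most $d$. This is the *Hilbert function* of $S$; see Moran and Rashtchian [2016] for its connections with learning theory. It equals 0 for $d<0$ and $|S|$ for $d\ge\ell$. Define

$$D(S)=\sum_{d=0}^{\ell-1}\big(|S|-h_S(d)\big).$$

A polynomial basis of $\mathbb R^S$ has at most $h_S(d)$ members of degree at most $d$, so its degrees sum to at least $D(S)$. Choosing multilinear monomials greedily by degree gives a basis that attains $D(S)$.

The next lemma uses the counting argument of Pabbaraju [2026]. The one after it uses a triangular basis of the kind familiar from the lex game of Felszeghy et al. [2006].

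LEMMA 4.1.1. *For every $S$, $e(S)\le D(S)$.*

PROOF. Take a monomial basis of total degree $D(S)$. Suppose $S$ contains $e_t$ edges in direction $t$. Monomials without $y_t$ are constant on each of these disjoint edges, so they lie in a space of dimension $|S|-e_t$. Hence at least $e_t$ members of the basis contain $y_t$. Sum over $t$. □

A binary scanning strategy $B$ defines a linear order on the cube. We write $\mathbf y'\prec\mathbf y$ if, at the node where the paths of the two sequences part, $B$ is right on $\mathbf y'$ and wrong on $\mathbf y$. Let $M_B(\mathbf y)$ be the set of positions at which $B$ errs on $\mathbf y$. Then

$$\mathbf y'\prec\mathbf y\quad\Longrightarrow\quad y'_t\ne y_t\ \text{ for some }t\in M_B(\mathbf y).\tag{3}$$

LEMMA 4.1.2. *For every scanning strategy $B$ and every $S$, $D(S)\le\sum_{\mathbf y\in S}L_B(\mathbf y)$.*

PROOF. Suppose first that $B$ is binary. For $\mathbf y\in S$, the indicator of agreement with $\mathbf y$ on $M_B(\mathbf y)$ is a polynomial of degree $L_B(\mathbf y)$. It equals 1 at $\mathbf y$ and, by (3), vanishes at every $\mathbf y'\prec\mathbf y$. These polynomials thus form a basis of $\mathbb R^S$, which proves the claim. In general, replace each prediction $p$ in the tree by a random bit of mean $p$, and take expectations. □

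4.2. DIVIDING A SET INTO LAYERS. Fix a nonempty $S$. We divide it as in the theory of lexicographically optimal bases [Fujishige 1980]. Put $S_0=\emptyset$. While $S_{j-1}\ne S$, choose a nonempty *layer* $C_j\subseteq S\setminus S_{j-1}$ that maximizes

$$\alpha_j=\frac{D(S_{j-1}\cup C_j)-D(S_{j-1})}{|C_j|},$$

and set $S_j=S_{j-1}\cup C_j$. We have $\alpha_j\ge\alpha_{j+1}$, since otherwise $C_j\cup C_{j+1}$ would have been a better choice than $C_j$. Define $\lambda(\mathbf y)=\alpha_j$ for $\mathbf y\in C_j$, so that

$$\sum_{\mathbf y\in S}\lambda(\mathbf y)=D(S).\tag{4}$$

For a given $j$, let $U_d\subseteq\mathbb R^{C_j}$ consist of the restrictions to $C_j$ of the polynomials of degree at most $d$ that vanish on $S_{j-1}$. These spaces increase from $U_{-1}=\{0\}$ to $U_\ell=\mathbb R^{C_j}$, and multiplication by any $y_t$ maps $U_d$ into $U_{d+1}$. For $T\subseteq C_j$, the restriction of $U_d$ to $T$ has dimension

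$$r_d(T)=h_{S_{j-1}\cup T}(d)-h_{S_{j-1}}(d).$$

The choice of $C_j$ therefore gives

$$\sum_{d=0}^{\ell-1}\big(|T|-r_d(T)\big)\le\alpha_j|T|\quad\text{for all }T\subseteq C_j,\text{ with equality for }T=C_j.\tag{5}$$

Let $Z_j$ be an integer random variable with $\Pr(Z_j\le d)=\dim U_d/|C_j|$. Its mean is $\alpha_j$. The next lemma reduces our problem to the concentration of these variables. We write $x_+=\max\{x,0\}$.

LEMMA 4.2.1. *For every $T\subseteq S$ and every real $c$,*

$$\sum_{\mathbf y\in T}\lambda(\mathbf y)\le D(T)+c|T|+\sum_j|C_j|\,E(\alpha_j-Z_j-c)_+ .$$

PROOF. For real $s$, let $S(s)=\{\mathbf y\in S:\lambda(\mathbf y)-c>s\}$. As the $\alpha_j$ are nonincreasing, this is one of the sets $S_j$. Hence

$$h_{S(s)}(s)=\sum_{j:\ \alpha_j-c>s}|C_j|\Pr(Z_j\le s).$$

Adding a point to a set raises its Hilbert function by 0 or 1, so $h_T(s)\le h_{S(s)}(s)+|T\setminus S(s)|$. Equivalently,

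$$|T\cap S(s)|\le\big(|T|-h_T(s)\big)+h_{S(s)}(s).$$

Integrate over $s\ge-b$, where $b$ is large. The three terms give, in order, $\sum_{\mathbf y\in T}(\lambda(\mathbf y)-c+b)$, then $b|T|+D(T)$, then $\sum_j|C_j|E(\alpha_j-c-Z_j)_+$. Cancel $b|T|$. □

4.3. THE DEGREE MATRIX OF A LAYER. Fix a layer and drop the index $j$. We will represent $Z$ as a random eigenvalue of a symmetric matrix whose diagonal is constant and whose other entries are controlled by the coordinates. Matrices are indexed by $C$, inequalities between them refer to the semidefinite order, and $\|\cdot\|$ is the operator norm. Let $X_t$ be the diagonal matrix with entries $2y_t-1$.

The first step is a version, for a chain of subspaces, of the scaling argument of Barthe [1998] and Forster [2002].

LEMMA 4.3.1. *There are orthogonal projections $P_d$ on $\mathbb R^C$, one for each integer $d$, with $P_d=0$ for $d<0$ and $P_d=I$ for $d\ge\ell$, such that*

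(1) *$P_d$ has rank $\dim U_d$, and $P_d\le P_{d+1}$;*

(2) *each $X_t$ maps the range of $P_d$ into the range of $P_{d+1}$;*

(3) *every diagonal entry of $H=\sum_{d=0}^{\ell-1}(I-P_d)$ equals $\alpha$.*

PROOF. For $0\le d<\ell$, let the columns of $A_d$ be a basis of $U_d$. For $x\in\mathbb R^C$, let $\Omega$ be diagonal with entries $e^{x_{\mathbf y}}$, and let $P_d(x)$ be the orthogonal projection onto $\Omega^{1/2}U_d$. Parts (1) and (2) hold for every $x$, because $\Omega$ commutes with $X_t$. Define

$$\Lambda(x)=\sum_{d=0}^{\ell-1}\ln\det(A_d^{\mathsf T}\Omega A_d)-(\ell-\alpha)\sum_{\mathbf y}x_{\mathbf y},$$

with an empty determinant equal to 1. Differentiation gives

$$\frac{\partial\Lambda}{\partial x_{\mathbf y}}=\sum_{d=0}^{\ell-1}P_d(x)(\mathbf y,\mathbf y)-(\ell-\alpha).$$

We claim that $\Lambda$ is bounded below. Sort the coordinates as $x_{(1)}\ge\cdots\ge x_{(n)}$, where $n=|C|$, and let $T_k$ consist of the first $k$ points. Greedy selection gives a set $J_d$ of rows of $A_d$ that forms a nonsingular square matrix and has $|J_d\cap T_k|=r_d(T_k)$ for all $k$. By the Cauchy–Binet formula, $\ln\det(A_d^{\mathsf T}\Omega A_d)$ is at least $\sum_{\mathbf y\in J_d}x_{\mathbf y}$ minus a constant independent of $x$. Summation by parts now gives

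$$\Lambda(x)\ge\sum_{k<n}(x_{(k)}-x_{(k+1)})\,\delta_k+x_{(n)}\delta_n-\text{const},\qquad\delta_k=\sum_{d=0}^{\ell-1}r_d(T_k)-(\ell-\alpha)k.$$

By (5), $\delta_k\ge0$ and $\delta_n=0$. This proves the claim.

Let $x^\epsilon$ minimize $\Lambda(x)+\epsilon|x|^2$. Then $\epsilon|x^\epsilon|^2\le\Lambda(0)-\inf\Lambda$, so $\nabla\Lambda(x^\epsilon)=-2\epsilon x^\epsilon$ tends to 0 with $\epsilon$. By compactness, all the $P_d(x^\epsilon)$ converge along some sequence $\epsilon\to0$. Their limits retain parts (1) and (2) and satisfy part (3). □

The matrix $H$ has eigenvalue $d$ on the range of $P_d-P_{d-1}$, so $Z$ is distributed as a uniformly chosen eigenvalue of $H$. Let $H^{(t)}=\frac12(H-X_tHX_t)$. This matrix keeps the entries $H(\mathbf y,\mathbf y')$ with $y_t\ne y'_t$ and is zero elsewhere.

LEMMA 4.3.2. *For every $t$, $\|H^{(t)}\|\le1/2$.*

PROOF. Let $Q_{d,t}$ be the orthogonal projection onto $\operatorname{range}P_d+X_t\operatorname{range}P_d$. This space is invariant under the symmetric involution $X_t$, so $Q_{d,t}$ commutes with $X_t$. By Lemma 4.3.1,

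$$P_d\le Q_{d,t}\le P_{d+1}.\tag{6}$$

Hence $K=\sum_{d=0}^{\ell-1}(Q_{d,t}-P_d)$ satisfies $0\le K\le\sum_{d=0}^{\ell-1}(P_{d+1}-P_d)\le I$. Since $H-K=\sum_{d=0}^{\ell-1}(I-Q_{d,t})$ commutes with $X_t$, we have $2H^{(t)}=K-X_tKX_t$, which lies between $-I$ and $I$. □

The following inequality is the heart of the proof. It has the form used in the method of Stein [1972], and it is an equality when $Z$ is binomial with parameters $\ell$ and $1/2$. Concentration of the spectrum under Lipschitz conditions of a related kind is known for tensor product spaces [De Palma et al. 2021].

LEMMA 4.3.3. *The variable $W=\alpha-Z$ satisfies $|W|\le\ell/2$, and for every $x\in\alpha+\mathbb Z$,*

$$E[W\mathbf 1_{W>x}]+E[W\mathbf 1_{W\ge x}]\le\frac\ell2\Pr(W=x).\tag{7}$$

PROOF. Let $\Delta_t$ keep the entries $H(\mathbf y,\mathbf y')$ for which $t$ is the first position where $\mathbf y$ and $\mathbf y'$ differ. Since the diagonal of $H$ is constant,

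$$H-\alpha I=\sum_{t=1}^\ell\Delta_t .$$

The matrix $\Delta_t$ is obtained from $H^{(t)}$ by applying the maps $M\mapsto\frac12(M+X_sMX_s)$ for $s<t$. None of these increases the norm, so $\|\Delta_t\|\le1/2$. This gives $|W|\le\ell/2$.

Let $x=\alpha-d$. As $Q_{d-1,t}$ commutes with $X_t$, its entries with $y_t\ne y'_t$ vanish, and so $\operatorname{tr}(\Delta_tQ_{d-1,t})=0$. Therefore

$$\begin{aligned}\operatorname{tr}\big[(\alpha I-H)(P_{d-1}+P_d)\big]&=\sum_t\Big(\operatorname{tr}\big[\Delta_t(Q_{d-1,t}-P_{d-1})\big]-\operatorname{tr}\big[\Delta_t(P_d-Q_{d-1,t})\big]\Big)\\&\le\frac\ell2\operatorname{tr}(P_d-P_{d-1}).\end{aligned}$$

The last step uses $\|\Delta_t\|\le1/2$ and the fact that, by (6), both differences of projections are positive semidefinite. Dividing by $|C|$ gives (7). □

Put $\sigma=\sqrt\ell/2$. For a standard normal variable $\gamma$, let

$$g(x)=E(\sigma\gamma-x)_+=\sigma\varphi(x/\sigma)-x\big(1-\Phi(x/\sigma)\big).$$

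LEMMA 4.3.4. *For every real $c$,*

$$E(\alpha-Z-c)_+\le\min\Big\{g(c-1),\ g(c)+\frac1{10\sqrt\ell}\Big\}.$$

PROOF. This follows from Lemma 4.3.3 by a discrete maximum principle. See Appendix B. □

4.4. PERFORMANCE IN TERMS OF THE SEQUENCE LENGTH. We can now prove that $D$ is nearly additive. The choice of $c$ below is the one used by Lai and Robbins [1976] to bound the expected maximum of dependent variables.

THEOREM 4.4.1. *If $S\subseteq\{0,1\}^\ell$ is the disjoint union of $T_1,\ldots,T_N$, where $N\ge2$, then*

$$D(S)\le\sum_{i=1}^ND(T_i)+\big(c_N\sqrt\ell+1\big)|S|.$$

PROOF. Sum Lemma 4.2.1 over the sets $T_i$, and use (4) and Lemma 4.3.4. This gives

$$D(S)\le\sum_iD(T_i)+\big(c+Ng(c-1)\big)|S|.$$

For $c=1+\sigma z_N$, the coefficient of $|S|$ is $1+\sigma z_N+N\sigma\big(\varphi(z_N)-z_N/N\big)=1+c_N\sqrt\ell$. □

THEOREM 4.4.2. *For any set $\mathscr E$ of $N\ge2$ scanning experts and any sequence $\mathbf y$ of length $\ell$,*

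$$HL_{\mathbf{HM}}(\mathbf y)-L_{\mathscr E}(\mathbf y)\le c_N\sqrt\ell+1.$$

*Moreover, for every $N\ge2$,*

$$\lim_{\ell\to\infty}\frac{V^{(scan)}_{N,\ell}}{\sqrt\ell}=c_N.$$

PROOF. Given $S$, assign each of its members to an expert with least loss on it. Let $T_i$ be the set assigned to $\mathscr E_i$. By Lemma 4.1.1, Theorem 4.4.1, and Lemma 4.1.2,

$$e(S)\le D(S)\le\sum_iD(T_i)+(c_N\sqrt\ell+1)|S|\le\sum_{\mathbf y\in S}\big(L_{\mathscr E}(\mathbf y)+c_N\sqrt\ell+1\big).$$

The first statement follows from (1), and the second then follows from Theorem 3.2.2. □

The same chain of inequalities shows that $c_N$ is optimal in Theorem 4.4.1 as well.

For two experts we can say more. Taking $c=0$ and the second bound of Lemma 4.3.4 gives

$$V^{(scan)}_{2,\ell}\le\sqrt{\frac\ell{2\pi}}+\frac1{5\sqrt\ell}.$$

By (2), the two constant experts of Cover [1965] already force a net loss of $E|\sum_ty_t-\ell/2|\ge\sqrt{\ell/2\pi}-O(\ell^{-1/2})$. So the hardest pair of scanning experts is harder than this pair by an *additive* amount that tends to zero.

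The method also handles infinitely many experts.

COROLLARY 4.4.3. *Let the scanning experts $\mathscr E_1,\mathscr E_2,\ldots$ have positive weights $\pi_i$ with $\sum_i\pi_i\le1$. There is a hold-one-out strategy $A$ such that, for all $\mathbf y$ and $i$,*

$$HL_A(\mathbf y)\le L_i(\mathbf y)+\sqrt{\frac\ell2\ln\frac1{\pi_i}}+\sqrt{\frac\ell{8\pi}}+1 .$$

PROOF. Put $b_i=1+\sigma\sqrt{2\ln(1/\pi_i)}$, so that $g(b_i-1)\le\sigma\pi_i/\sqrt{2\pi}$. Assign each $\mathbf y\in S$ to an index minimizing $L_i(\mathbf y)+b_i$. Apply Lemma 4.2.1 with $c=b_i$ to each nonempty part $T_i$. As before, we obtain

$$e(S)\le\sum_{\mathbf y\in S}\min_i\big(L_i(\mathbf y)+b_i\big)+\frac{\sigma|S|}{\sqrt{2\pi}}.$$

Now use Theorem 3.1. □

Algorithm **HM** takes time exponential in $\ell$, but time can be traded for loss. Divide the positions into blocks of length at most $b\le\ell$. Once the outcomes outside a block are fixed, each expert acts on that block as a scanning strategy. Running **HM** on each block thus gives net loss at most $\lceil\ell/b\rceil(c_N\sqrt b+1)$. Taking $b$ of order $\epsilon^{-2}\ln N$ makes this at most $\epsilon\ell$. Each prediction then needs $N^{O(1/\epsilon^2)}$ simulations of experts and a linear program of that size.

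4.5. PERFORMANCE IN TERMS OF $L_{\mathscr E}$. When the best expert is accurate, a different estimate of $H$ gives better bounds. No prior knowledge of the best loss is needed.

LEMMA 4.5.1. *For disjoint sets $T,T'$ and any binary scanning strategy $B$,*

$$D(T\cup T')\le D(T)+D(T')+\sum_{\mathbf y\in T\cup T'}\sqrt{L_B(\mathbf y)}.$$

PROOF. Consider a layer $C$ of $S=T\cup T'$ and its matrix $H$. Let $\Gamma$ keep the entries $H(\mathbf y,\mathbf y')$ with $\mathbf y'\prec\mathbf y$, so that $H-\alpha I=\Gamma+\Gamma^{\mathsf T}$. By (3), every entry kept in row $\mathbf y$ of $\Gamma$ occurs in row $\mathbf y$ of some $H^{(t)}$ with $t\in M_B(\mathbf y)$. By Lemma 4.3.2, this row of $\Gamma$ has Euclidean norm at most $\frac12\sqrt{L_B(\mathbf y)}$.

The trace norm of a matrix is at most the sum of the norms of its rows. The trace norm of $H-\alpha I$ is $|C|E|\alpha-Z|$, which equals $2|C|E(\alpha-Z)_+$. Hence

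$$2|C|\,E(\alpha-Z)_+\le\sum_{\mathbf y\in C}\sqrt{L_B(\mathbf y)}.$$

Add the inequalities of Lemma 4.2.1 for $T$ and $T'$ with $c=0$, and use (4). □

THEOREM 4.5.2. *For any $N\ge2$ scanning experts, each of the following bounds is achieved, for all $\mathbf y$ at once, by some hold-one-out strategy $A$:*

$$HL_A(\mathbf y)-L_{\mathscr E}(\mathbf y)\le5\sqrt{N\big(2L_{\mathscr E}(\mathbf y)+1\big)},\tag{8}$$

$$HL_A(\mathbf y)-L_{\mathscr E}(\mathbf y)\le\lceil\log_2N\rceil\sqrt{2L_{\mathscr E}(\mathbf y)\log_2\ell+\log_2(eN)}.\tag{9}$$

PROOF. Divide $S$ into sets $T_i$ as in Theorem 4.4.2. Merge them in pairs over $J=\lceil\log_2N\rceil$ rounds, applying Lemma 4.5.1 to each merger. A set formed in round $j$ belongs to a group of $k\le2^j$ experts, which includes a best expert for each of its members. By Lemmas 4.1.1 and 4.1.2 and Theorem 3.1, it suffices to choose $B$ for each merger and to add the resulting terms $\sqrt{L_B(\mathbf y)}$ over the rounds.

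To construct $B$, round each expert's predictions to the nearest bit. The rounded expert $i$ makes $m_i(\mathbf y)\le2L_i(\mathbf y)$ mistakes.

For (8), let the rounded experts of the group take turns cyclically, a familiar way of combining on-line algorithms (compare Fiat et al. [1994]). On its turn, an expert resumes its own scan. It is told any outcome that is already uncovered, and on covered positions $B$ uses its predictions. The turn ends when $B$ errs. Each expert is responsible for at least $\lfloor L_B/k\rfloor$ of the errors, so $L_B\le k(m_i+1)$ for every $i$ in the group. Thus $L_B\le2^j(2L_{\mathscr E}+1)$ on the merged set. Finally, $\sum_{j=1}^J2^{j/2}\le\sqrt{2N}/(1-2^{-1/2})<5\sqrt N$.

For (9), note that $\mu(\mathbf y)=N^{-1}\sum_i\ell^{-m_i(\mathbf y)}(1+1/\ell)^{-\ell}$ is a probability distribution. In every merger, let $B$ read from left to right and predict the bit that is conditionally more probable under $\mu$. Each mistake at least halves the probability of the prefix read so far. Hence $L_B(\mathbf y)\le-\log_2\mu(\mathbf y)\le2L_{\mathscr E}(\mathbf y)\log_2\ell+\log_2(eN)$. □

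## 5. *An Application to the Pattern Recognition Problem*

Let $\mathcal X$ be an instance space, taken to be countable to avoid questions of measurability. A *self-directed learner* assigns to each pool $\mathbf x\in\mathcal X^{\ell+1}$ a scanning strategy for the labels of the pool. An example is a kernel Perceptron that always predicts next the instance of which it is most confident. Different kernels then lead to different orders.

Given $N$ such learners, let $L_i(\mathbf x,\mathbf y)$ be the loss of the $i$th. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ and a hypothesis $h:\mathcal X\to[0,1]$, let $\mathrm{er}_{\mathcal D}(h)=E_{(x,y)\sim\mathcal D}|h(x)-y|$.

THEOREM 5.1. *For any $N\ge2$ self-directed learners, there is a learning algorithm $A$ such that, for every $\mathcal D$,*

$$E_{\mathbf s\sim\mathcal D^\ell}\,\mathrm{er}_{\mathcal D}(A(\mathbf s))\le\frac{E_{(\mathbf x,\mathbf y)\sim\mathcal D^{\ell+1}}\min_iL_i(\mathbf x,\mathbf y)}{\ell+1}+\frac{c_N}{\sqrt{\ell+1}}+\frac1{\ell+1}.$$

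PROOF. We use the conversion of Cesa-Bianchi et al. [1997, Lemma 5.4.7]. To predict at $x$, insert $x$ at position $t$ of the sample, and run **HM** for the resulting pool with label $t$ held out. Average these predictions over $t=1,\ldots,\ell+1$. For each $t$, the enlarged sample has distribution $\mathcal D^{\ell+1}$, and the loss is affine in the prediction. The expected error is therefore $E[HL_{\mathbf{HM}}]/(\ell+1)$. Apply Theorem 4.4.2 to each pool. □

The minimum lies inside the expectation, so the best learner may vary with the sample. No examples are set aside for validation, and the learners need not be stable.

## 6. *Conclusions*

Sequential experts can be combined in the hold-one-out model whatever orders they use, and the min/max net loss is asymptotic to $\frac N2\varphi(z_N)\sqrt\ell$ for every $N$. The upper bound of Theorem 4.4.2 uses only one property of an expert: its total loss on each set $S$ is at least $D(S)$. It applies to any experts with this property. The parity experts lack it, since each has no loss on half of the cube.

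Three questions remain. First, can net loss $O(\sqrt{\ell\ln N})$ be achieved with polynomially many simulations of the experts? Our polynomial strategy reaches only $\epsilon\ell$ for fixed $\epsilon$. Second, can (8) and (9) be improved to $O(\sqrt{L_{\mathscr E}\ln N}+\ln N)$, the rate for experts who share an order? Third, does a bound of order $\sqrt\ell$ hold for real-valued outcomes? There, one outcome can reveal a great deal at little loss, and we know of no substitute for Lemma 4.1.2.

## *Appendix A. Proof of Lemma 3.2.1*

We adapt to $N$ coordinates the method of Mertens and Zamir [1977] for the maximal variation of a bounded martingale. It rests on the identity $\mathcal I\mathcal I''=-1$ for $\mathcal I(p)=\varphi(\Phi^{-1}(p))$. Fix $0<\delta<1/2$ and put

$$f(p)=\mathcal I\big(\delta+(1-2\delta)p\big)-\mathcal I(\delta).$$

This function is smooth, concave, and nonnegative on $[0,1]$. It satisfies $f(0)=0$, $f(p)=f(1-p)$, and $ff''\ge-1$. Also $f(p)\le a\min\{p,1-p\}$, where $a=f'(0)$.

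For a probability vector $p\in\mathbb R^N$, write $F(p)=\sum_if(p_i)$. We prove by induction that, for all $x$ and $p$,

$$u_m(x)\ge\langle p,x\rangle+\sqrt m\,F(p)-\kappa\sum_{j=1}^m\frac1j.\tag{10}$$

Here $\kappa$ and the constants implicit below depend only on $N$ and $\delta$. The case $m=0$ is clear.

Let $m\ge1$. By symmetry and concavity,

$$f(p_i)=f\Big(\sum_{j\ne i}p_j\Big)\le\sum_{j\ne i}f(p_j).$$

The numbers $f(p_i)$ are therefore the side lengths of a closed, possibly degenerate, plane polygon. In other words, there is a frame with $\sum_if(p_i)w_i=0$. Let $\xi=\xi^w$. Let $\zeta$ equal $\xi$ if $|\boldsymbol\gamma|\le\sqrt m/a$, and 0 otherwise. Then

$$p'_i=p_i+f(p_i)\zeta_i/\sqrt m$$

defines a random probability vector. We have $E\zeta_i=0$ and $1-O(1/m)\le E\zeta_i\xi_i=E\zeta_i^2\le1$. Consequently,

$$E\langle p',x+\xi\rangle\ge\langle p,x\rangle+F(p)/\sqrt m-O(m^{-3/2}).$$

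Taylor's theorem and $ff''\ge-1$ give

$$EF(p')\ge\Big(1-\frac1{2m}\Big)F(p)-O(m^{-3/2}).$$

Apply the inductive hypothesis to $u_{m-1}(x+\xi)$ with the vector $p'$, and take expectations. Since

$$\frac1{\sqrt m}+\sqrt{m-1}\Big(1-\frac1{2m}\Big)=\sqrt m+O(m^{-3/2}),$$

the total new error is $O(1/m)$, with a constant that does not depend on $\kappa$. This proves (10) for large enough $\kappa$.

Taking $x=0$ and $p$ uniform gives $\liminf_mu_m(0)/\sqrt m\ge Nf(1/N)$. As $\delta\to0$, the right side tends to $N\mathcal I(1/N)=2c_N$. □

## *Appendix B. Proof of Lemma 4.3.4*

Let $\psi(x)=E(W-x)_+$, and call the members of $\alpha+\mathbb Z$ lattice points. At a lattice point $x$,

$$\Pr(W>x)=\psi(x)-\psi(x+1),\qquad\Pr(W\ge x)=\psi(x-1)-\psi(x).$$

The left side of (7) equals $2\psi(x)+x\Pr(W>x)+x\Pr(W\ge x)$. Thus (7) says that

$$(\ell+2)\psi(x)\le\Big(\frac\ell2+x\Big)\psi(x+1)+\Big(\frac\ell2-x\Big)\psi(x-1).\tag{11}$$

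We claim that $g$ satisfies the reverse inequality whenever $|x|\le\ell/2$. The function $g''$ is the normal density of variance $\sigma^2=\ell/4$, and $g=xg'+\sigma^2g''$. Putting $a=4x/\ell$, we have $g''(x\pm s)\le g''(x)e^{\mp as}$. Taylor's formula gives

$$g(x\pm1)\le g(x)\pm g'(x)+g''(x)\int_0^1(1-s)e^{\mp as}\,ds.$$

Hence the right side of (11), with $g$ in place of $\psi$, is at most

$$\ell g(x)+2xg'(x)+\ell g''(x)\int_0^1(1-s)\Big(\cosh as-\frac a2\sinh as\Big)ds.$$

The integral equals

$$\frac12+\sum_{k\ge1}a^{2k}\Big(\frac1{(2k+2)!}-\frac1{2\,(2k+1)!}\Big)\le\frac12 .$$

The preceding expression is therefore at most $\ell g+2(xg'+\sigma^2g'')=(\ell+2)g(x)$, as claimed.

If $|x|\ge\ell/2$, then $\psi(x)=(-x)_+\le g(x)$, because $EW=0$ and $|W|\le\ell/2$. Suppose $\psi-g$ is positive at some lattice point. Its maximum $m>0$ over the lattice is then attained at a point with $|x|<\ell/2$. Subtracting the inequality for $g$ from (11) gives $(\ell+2)m\le\ell m$, a contradiction. So $\psi\le g$ on the lattice.

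Given $c$, let $x$ be the lattice point in $(c-1,c]$. Both functions are nonincreasing, so $\psi(c)\le\psi(x)\le g(x)\le g(c-1)$. Also, $\psi$ is linear on $[x,x+1]$, so it lies below the chord of $g$ there. That chord exceeds $g$ by at most $\frac18\max g''=1/(4\sqrt{2\pi\ell})<1/(10\sqrt\ell)$. □
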